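# A Short Proof of the Filling Properties of the Lucidi–Piccialli Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main results of Lucidi and Piccialli on globally convexized filled functions. The objective is continuously differentiable, and is either coercive on $R^n$ or restricted to a box. For large values of the parameter $\tau$, a stationary point of the filled function that lies in a given level set (or in the box) and does not improve on the current minimum must be the prefixed point for the product class, and must be close to it for the additive class. One inequality for each class covers both the unconstrained and the box constrained problem. For the additive class we also show that the published order of quantifiers must be changed and, for twice continuously differentiable data, we find the exact condition on the filtering function that guarantees uniqueness of the exceptional stationary point.

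**Key words:** Filled functions; Global optimization; Box constraints

## 1. Introduction

A descent method applied to a nonconvex function $f$ may stop at a local minimizer $x_1^*$ that is not global. The *filled function* approach of Ge (1990) continues the search by minimizing an auxiliary function, designed to lead to points where $f(x)<f(x_1^*)$. Ge and Qin (1990) proposed globally convexized filled functions, which are built around a prefixed point $x_0$. Lucidi and Piccialli (2002), cited below as LP, constructed two continuously differentiable classes of this kind, a product $W$ and a sum $V$. Other filled functions were later studied by Zhu (2004) and Campana et al. (2009), but we know of no later proof of the theorems of LP themselves.

The main result of LP locates the stationary points and the global minimizers of the filled function. It has four versions: Theorems 3 and 5 for $W$ and $V$ on $R^n$, and Theorems 6 and 7 on a box. The original argument goes through the following stages:

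- two preliminary theorems enclose the whole level sets of $W$ and $V$ in fixed compact sets;
- a third one, which assumes $f(x_0)\ge f(x_1^*)$, is used to remove a ball around $x_0$ from the analysis of $W$. The radius of this ball is then held fixed as $\tau\to+\infty$, a step that is not justified there;
- on a box, interior points, active lower bounds and active upper bounds are treated separately, for each of the two functions.

Our aim is to replace these stages by an estimate of the derivative along $x-x_0$. For $W$, both terms of this derivative carry the factor $\|x-x_0\|^2$. Keeping that factor gives an inequality valid all the way to $x_0$, so no ball has to be removed. The direction $x_0-x$ is always feasible, so the same inequality covers the boundary of a box. Finally, only the part of the level set where $f(x)\ge f(x_1^*)$ has to be bounded, and this takes one line.

Differentiating along rays is a traditional device in this subject. It is applied to other filled functions, with rays issuing from $x_1^*$, in Ge (1990), Zhang et al. (2004) and Adhikary and Ansary (2026). The flattening estimate (4), the comparison of level values, the sign argument of Observation 1 and the use of the Hessian in Section 3 are adapted from LP. All of them are proved here.

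In Section 2 we prove the four versions of the main result. Theorems 3 and 6 of LP, and part (b) of their Theorems 5 and 7, are obtained as stated. In part (a) of the latter two, the threshold for $\tau$ has to depend on the radius of the exceptional neighbourhood of $x_0$. Section 3, which is not needed for Section 2, shows that the statement is false otherwise and settles what can happen inside that neighbourhood.

Throughout, $\|\cdot\|$ is the Euclidean norm, and we keep the terminology of Ge and Qin (1990).

DEFINITION. A function on $R^n$ is *globally convex* when it is coercive, that is, when it tends to $+\infty$ as $\|x\|\to+\infty$.

## 2. Two classes of filled functions for unconstrained and box constrained minimization problems

Let $f:R^n\to R$ be continuously differentiable. We study the problem

$$\min_{x\in\mathcal F} f(x) \tag{1}$$

in two cases at once:

- the *unconstrained case*, where $\mathcal F=R^n$ and $f$ is globally convex;
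- the *box constrained case*, where $\mathcal F=\{x: l_i\le x_i\le u_i,\ i=1,\dots,n\}$ with finite $l_i<u_i$.

We fix a local minimizer $x_1^*$ and a global minimizer $x^*$ of (1), a point $x_0\in\mathcal F$ and a number $\rho>0$. For $\tau>0$ we put

$$h(x)=\eta\left(\tfrac12\|x-x_0\|^2\right),\qquad p(x)=\varphi\big(\tau[f(x)-f(x_1^*)+\rho]\big).$$

The two filled functions are

$$W(x)=h(x)\,p(x),\qquad V(x)=h(x)+p(x).$$

Their dependence on $\tau$ is left implicit, and $U$ stands for either of them.

ASSUMPTION 2.1. The functions $\eta:[0,+\infty)\to R$ and $\varphi:R\to R$ are continuously differentiable, and

(i) $\eta(0)=0$ and $\eta'(t)\ge a>0$ for all $t\ge0$;

(ii) $\varphi$ is nondecreasing, $\varphi(0)=0$, and $\varphi(t)<0$ for $t<0$;

(iii) $\varphi(t)\to B<+\infty$ and $t\varphi'(t)\to0$ as $t\to+\infty$.

This assumption is in force from now on. LP use these conditions in all four theorems; (ii) is their property (1) as read in their Observation 1.

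A point $x\in\mathcal F$ is *stationary* for $U$ if $\nabla U(x)^T(y-x)\ge0$ for all $y\in\mathcal F$. On $R^n$ this means $\nabla U(x)=0$, and on a box it is equivalent to the usual sign conditions on the partial derivatives. Taking $y=x_0$, we see that every stationary point satisfies

$$\nabla U(x)^T(x-x_0)\le0. \tag{2}$$

In the unconstrained case let $D=\{x:U(x)\le U(\tilde x)\}$, where $\tilde x$ is an arbitrary fixed point. In the box constrained case let $D=\mathcal F$. The regions considered by LP are

$$S_1=\{x\in D: f(x)\ge f(x_1^*)\},\qquad S_2=\{x\in D: f(x)<f(x_1^*)\}.$$

We write $r=\|x-x_0\|$. By (i),

$$h(x)\ge\tfrac12ar^2,\qquad \nabla h(x)^T(x-x_0)=\eta'(\tfrac12r^2)\,r^2\ge ar^2. \tag{3}$$

By (ii) and (iii), $p\le B$ everywhere. If $f(x)\ge f(x_1^*)$, then the argument $t$ of $\varphi$ in $p(x)$ is at least $\tau\rho$. Hence $\tau\le t/\rho$, and

$$p(x)\ge\varphi(\tau\rho)\ge0,\qquad \|\nabla p(x)\|=\tau\varphi'(t)\|\nabla f(x)\|\le\omega(\tau)\|\nabla f(x)\|, \tag{4}$$

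where $\omega(\tau)=\rho^{-1}\sup_{t\ge\tau\rho}t\varphi'(t)$. By (iii), $\omega(\tau)\to0$ as $\tau\to+\infty$.

*Observation 1.* If $U(y)<0$ for some $y\in\mathcal F$, then $U$ has global minimizers on $\mathcal F$, and they all belong to $S_2$. Indeed, $U\ge0$ wherever $f(x)\ge f(x_1^*)$. So the closed set $\{x\in\mathcal F:U(x)\le U(y)\}$ lies in the bounded set $\{x\in\mathcal F:f(x)<f(x_1^*)\}$. The minimum is therefore attained, and only in the latter set. A global minimizer always belongs to $D$.

### 2.1. THE FILLED FUNCTION WITH PRODUCT STRUCTURE

The first result contains Theorems 3 and 6 of LP.

THEOREM 1. *Let Assumption 2.1 hold with $B>0$. In both the unconstrained and the box constrained case:*

*(a) there is $\bar\tau\ge1$ such that, for all $\tau\ge\bar\tau$, no point of $S_1$ other than $x_0$ is stationary for $W$;*

*(b) if $\rho<f(x_1^*)-f(x^*)$, then for every $\tau>0$ the function $W$ has global minimizers on $\mathcal F$, and they all belong to $S_2$.*

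*Proof.* (a) Take $\tau$ so large that $\varphi(\tau\rho)\ge B/2$. Then $S_1$ lies in a closed ball centred at $x_0$ and independent of $\tau$. This is clear for a box, and on $R^n$ it follows from (3), because $x\in S_1$ gives

$$\tfrac12B\,h(x)\le W(x)\le W(\tilde x)\le B\,h(\tilde x).$$

Let $L$ bound $\|\nabla f\|$ and $\|\nabla h\|$ on this ball. Since $h(x_0)=0$, we have $h(x)\le Lr$ there. By (3) and (4), every $x\in S_1$ satisfies

$$\nabla W(x)^T(x-x_0)=p(x)\nabla h(x)^T(x-x_0)+h(x)\nabla p(x)^T(x-x_0)\ \ge\ \left(\tfrac12aB-L^2\omega(\tau)\right)r^2. \tag{5}$$

For large $\tau$ the coefficient of $r^2$ is positive, so (2) forces $x=x_0$.

(b) The set $\{x\in\mathcal F:f(x)<f(x_1^*)-\rho\}$ is nonempty and relatively open in $\mathcal F$, so it contains a point $y\ne x_0$. Then $h(y)>0>p(y)$, and Observation 1 applies. □

### 2.2. THE FILLED FUNCTION WITH ADDITIVE STRUCTURE

The same computation gives the result corresponding to Theorems 5 and 7 of LP. Here $B=0$ is allowed.

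THEOREM 2. *Let Assumption 2.1 hold. In both the unconstrained and the box constrained case:*

*(a) there is a constant $C$ such that, for all $\tau>0$, every stationary point $x\in S_1$ of $V$ satisfies $\|x-x_0\|\le C\omega(\tau)$. In particular, for each $\epsilon>0$ there is $\bar\tau$ such that all these points satisfy $\|x-x_0\|<\epsilon$ when $\tau\ge\bar\tau$;*

*(b) if $\rho<f(x_1^*)-f(x^*)$ and $\lim_{t\to-\infty}\varphi(t)<-h(x^*)$, then for all large $\tau$ the function $V$ has global minimizers on $\mathcal F$, and they all belong to $S_2$.*

*Proof.* (a) Again $S_1$ lies in a closed ball independent of $\tau$, because on $R^n$ every $x\in S_1$ satisfies

$$h(x)\le V(x)\le V(\tilde x)\le h(\tilde x)+B.$$

Let $L$ bound $\|\nabla f\|$ on this ball. By (3) and (4), every $x\in S_1$ satisfies

$$\nabla V(x)^T(x-x_0)\ge ar^2-L\omega(\tau)\,r, \tag{6}$$

so (2) forces $r\le L\omega(\tau)/a$.

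(b) As $\tau\to+\infty$, the value $V(x^*)$ tends to $h(x^*)+\lim_{t\to-\infty}\varphi(t)<0$, and Observation 1 applies. □

The condition on $\varphi$ in (b) follows from the hypotheses of LP. On $R^n$ they require the limit to be $-\infty$. On a box they require it to be at most $-\theta\eta(\frac12\|u-l\|^2)$ for some $\theta>1$, and $h(x^*)\le\eta(\frac12\|u-l\|^2)$.

*Observation 2.* The compactness results of LP on $R^n$ (their Theorems 1 and 4) were not needed, but they come from the same comparisons. As $\|x\|\to+\infty$ we have $h\to+\infty$ and $p\to B$, so $V$ is globally convex, and so is $W$ when $B>0$. For $V$, the level set $D$ lies in

$$\{f\le f(x_1^*)\}\cup\{h\le h(\tilde x)+B\}.$$

For $W$, with $B>0$ and $\tau\ge1$, it lies in

$$\{f\le f(x_1^*)+T\}\cup\{h\le2h(\tilde x)\},$$

where $T>0$ is chosen so that $\varphi(T)\ge B/2$. Both unions are compact and independent of $\tau$ and $\rho$.

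## 3. The additive filled function near the prefixed point

Two points in part (a) of Theorems 5 and 7 of LP remain to be discussed.

First, the printed statements choose one threshold $\bar\tau$ for all small $\epsilon$. Taken literally, this would leave $x_0$ as the only possible stationary point in $S_1$.

Second, they allow for an isolated local minimizer near $x_0$. The proof of their Theorem 5 asserts more: if $\varphi''(t)\to0$ as $t\to+\infty$, then a stationary point in $S_1$ is such a minimizer and is the only stationary point near $x_0$. However, $\varphi''$ enters the Hessian of $V$ with a factor $\tau^2$, and the condition that is actually needed is

$$\liminf_{t\to+\infty}t^2\varphi''(t)\ge0. \tag{7}$$

All four examples of $\varphi$ listed by LP satisfy (7). Below we write $N_\epsilon=\{x\in\mathcal F:\|x-x_0\|\le\epsilon\}$.

*Observation 3.* If $f(x_0)>f(x_1^*)$, a local minimizer near $x_0$ does exist for large $\tau$, under Assumption 2.1 alone. Take $\epsilon$ so small that $f>f(x_1^*)$ on $N_\epsilon$. A minimizer of $V$ on the compact convex set $N_\epsilon$ satisfies (2), and it satisfies (6) with $L=\max_{N_\epsilon}\|\nabla f\|$. For large $\tau$ it therefore has $r<\epsilon$, and so it is a local minimizer of $V$ on $\mathcal F$.

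THEOREM 3. *Let Assumption 2.1 hold, and let $\varphi$ be twice continuously differentiable.*

*(a) Suppose that (7) holds and that $f$ and $\eta$ are twice continuously differentiable. Then there are $\epsilon>0$ and $\bar\tau$ such that, for $\tau\ge\bar\tau$, any stationary point $x\in S_1$ of $V$ satisfies $\|x-x_0\|<\epsilon$, is the only stationary point in $N_\epsilon$, and is an isolated local minimizer.*

*(b) Suppose that (7) fails, and let $n=1$ and $\eta(t)=t$. In each of the two cases there are a smooth problem (1), with $\rho<f(x_1^*)-f(x^*)$ and $x_0$ interior to $\mathcal F$, and arbitrarily large values of $\tau$ for which $V$ has a strict local maximizer that is stationary and belongs to $S_1\setminus\{x_0\}$.*

*Proof.* (a) We have $\nabla^2h(x_0)=\eta'(0)I\succeq aI$. Choose $\epsilon$ so that, on $N_\epsilon$, we have $\nabla^2h\succeq\frac a2I$ and any two values of $f$ differ by at most $\rho/2$. By Theorem 2(a), for large $\tau$ the stationary points in $S_1$ have $r<\epsilon$.

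If $f<f(x_1^*)$ throughout $N_\epsilon$, there are no such points. Otherwise $s=f-f(x_1^*)+\rho$ is at least $\rho/2$ on $N_\epsilon$. With $t=\tau s\ge\tau\rho/2$,

$$\nabla^2p=\frac{t\varphi'(t)}{s}\,\nabla^2f+\frac{t^2\varphi''(t)}{s^2}\,\nabla f\,\nabla f^T .$$

By (iii) and (7), $\nabla^2p\succeq-\frac a4I$ on $N_\epsilon$ for all large $\tau$. Then $V$ is strictly convex on $N_\epsilon$, so a stationary point in $N_\epsilon$ is the unique minimizer of $V$ on that set.

(b) There are $\delta>0$ and $t_k\to+\infty$ with $t_k^2\varphi''(t_k)\le-\delta$. Since $\varphi'\ge0$ and $\varphi''(t_k)<0$, we have $\varphi'(t_k)>0$. Fix $c>0$ with $c^2\delta>1$.

Take a smooth globally convex $f$ that equals $\frac12+cx$ near $0$, has a local minimizer $x_1^*$ with $f(x_1^*)=0$, and has minimum value $f(x^*)=-1$. Let $x_0=0$, $\rho=\frac12$ and $\tilde x=x_1^*\neq0$. Let $\mathcal F$ be $R$, or a compact interval containing $0$, $x_1^*$ and $x^*$ in its interior. Near $0$,

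$$V(x)=\tfrac12x^2+\varphi(\tau(1+cx)).$$

Since $t_k\varphi'(t_k)\to0$, for large $k$ the equation

$$x(1+cx)=-c\,t_k\varphi'(t_k)$$

has a root $x_k<0$ with $x_k\to0$. For $\tau=\tau_k=t_k/(1+cx_k)\ge t_k$ we obtain

$$V'(x_k)=x_k+c\tau_k\varphi'(t_k)=0,\qquad V''(x_k)=1+c^2\tau_k^2\varphi''(t_k)\le1-c^2\delta<0.$$

Along this sequence $f(x_k)\to\frac12>f(x_1^*)$, while $V(x_k)\to B$ and $V(\tilde x)\to\frac12\tilde x^2+B$. Hence $x_k\in S_1$ for large $k$. □

Case (b) does occur under all the hypotheses of LP. Let $g$ be smooth and nonincreasing, with $g=1$ on $(-\infty,-1]$, $g=0$ on $[1,+\infty)$ and $g'(0)=-1$. Define $\varphi$ by

$$\varphi(0)=0,\qquad \varphi'(t)=e^{-t}+\sum_{k\ge1}4^{-k}g(t-2^k).$$

Then $\varphi'$ is positive and decreasing. As $t\to+\infty$ we have $\varphi'(t)=O(t^{-2})$ and $\varphi''(t)\to0$, and in particular $0<B<+\infty$. As $t\to-\infty$ we have $\varphi(t)\le1-e^{-t}\to-\infty$. Nevertheless $t^2\varphi''(t)\le-1$ at every $t=2^k$, so (7) fails.

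For this $\varphi$, Theorem 3(b) disproves both the printed order of quantifiers and the stronger assertion made in the original proof. Thus $\bar\tau$ must be allowed to depend on $\epsilon$ in Theorem 2(a), and condition (7) cannot be weakened in Theorem 3(a).
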